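# Possible and impossible limit sets in global multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichfelder and Stein showed that branch-and-bound enclosures converge to a part of the boundary of the upper image set, which may be much larger than the nondominated set. We study which of the actual solution sets can be obtained as Hausdorff limits.

For continuous objectives on a compact feasible set, and given convergent lower and upper bounds, we present two parameter-free postprocessing steps. The first truncates the enclosure, for any number of objectives, so that it converges to the nondominated set. The second prunes the boxes in the decision space so that they converge to the closure of a set consisting of exactly one preimage of each nondominated point.

The whole efficient set cannot be obtained in general. For box-constrained problems with $n$ variables and $m$ continuous objectives, its closure depends Borel measurably on the objectives if and only if $m=1$. Under convexity this holds if and only if $\min\{m,n\}\le2$. In all other cases no measurable algorithm approximates it on all instances, whatever finite number of nested limits it uses. This remains true for $C^\infty$ objectives with a known nondominated set.

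**Keywords.** Enclosure, truncation, efficient set, complete set, Hausdorff convergence, branch-and-bound, Borel measurability

## 1. Introduction

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in M=\{x\in X\mid g(x)\le0\},\tag{MOP}$$

where $X\subseteq\mathbb R^n$ is a box with interior points, $f:X\to\mathbb R^m$ and $g$ are continuous, and $M\ne\emptyset$. We write $Y=f(M)$ for the image set, $Y_N$ for its nondominated set, and $X_E=M\cap f^{-1}(Y_N)$ for the efficient set.

Branch-and-bound methods such as [5] terminate with a finite set $\mathcal F\subseteq Y$, a box enclosure $E$ of $Y_N$ whose width is below a tolerance $\varepsilon$, and a list of subboxes of $X$ covering $X_E$. Eichfelder and Stein [6] analyzed the first two outputs for $\varepsilon\to0$. Within a fixed container, $E$ converges to the boundary of $Y+\mathbb R^m_+$, and the points of $\mathcal F$ approach the weakly nondominated set. Neither output need converge to $Y_N$. They therefore proposed to truncate $E$, with a guarantee for $m=2$ and heuristically for $m\ge3$.

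This raises the question which solution sets can be Hausdorff limits of an algorithm's output at all, when no nondegeneracy is assumed. We give three answers.

1. **The nondominated set can be approximated.** An explicit truncation of $E$ converges to $\operatorname{cl}Y_N$ for every $m$ (Theorem 3.1). On every instance, its error bound is optimal among certified postprocessing rules, up to factors of two in the error and the tolerance and an additive $\varepsilon$ (Proposition 3.2).
2. **A complete set of efficient points can be approximated.** Given convergent bounds, the list of subboxes can be pruned so that it converges to a compact set $X^*\subseteq\operatorname{cl}X_E$ on which every nondominated point is attained (Theorem 3.3).
3. **The efficient set cannot be approximated in general.** This fails already for two $C^\infty$ objectives of one variable, and for three convex $C^\infty$ objectives of three variables (Theorem 4.3). Randomization, exact solution of scalar subproblems and nested limits do not help (Corollary 4.4). The same holds for the optimal value of a linear function over the efficient set, the problem of [2].

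Convergence results in the literature often exclude weakly efficient points that are not efficient, as in [12], or fix a trade-off bound, as in [16]. The recent quality theory in [14] concerns dominance-based measures. In the image space, Hausdorff convergence can be achieved by regularization with a parameter matched to the accuracy, an approach found in Nefedov's work [10]. We therefore do not claim convergence in the image space as such. The contribution of Theorem 3.1 is a certified, parameter-free truncation with an instance-wise bound. We know of no earlier results corresponding to the second and third answers.

Section 2 states the assumptions. Section 3 contains the positive results and Section 4 the negative ones. Section 5 covers integer variables and other ordering cones, and Section 6 discusses limitations.

## 2. Preliminaries

Inequalities between vectors are componentwise, $e$ is the all ones vector, and $\|\cdot\|$ is the maximum norm. We put

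$$\operatorname{ex}(A,B)=\sup_{a\in A}\operatorname{dist}(a,B),\qquad d_H(A,B)=\max\{\operatorname{ex}(A,B),\operatorname{ex}(B,A)\}.$$

These quantities do not distinguish a set from its closure. Since $Y$ is compact, external stability $Y\subseteq Y_N+\mathbb R^m_+$ holds [11, Th. 3.2.9].

A point $\bar y\in Y_N$ has *trade-off bound* $K>0$, in Geoffrion's sense, if for all $y\in Y$ and all $j$ with $y_j<\bar y_j$ some $i$ satisfies $\bar y_j-y_j\le K(y_i-\bar y_i)$. For $\eta>0$ this gives

$$y\in Y,\ \ y\le\bar y+\eta e\quad\Longrightarrow\quad y\ge\bar y-K\eta e.\tag{1}$$

We call $\mathcal G\subseteq Y$ an *$\varepsilon$-approximation* if for each $y\in Y$ some $q\in\mathcal G$ satisfies $q<y+\varepsilon e$. The largest gap that such a set can leave in $Y_N$ is

$$\mu(\varepsilon)=\sup\{\operatorname{ex}(Y_N,\mathcal G)\mid\mathcal G\text{ is an }\varepsilon\text{-approximation}\}.$$

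**Lemma 2.1.** *We have $\mu(\varepsilon)\to0$ for $\varepsilon\searrow0$.*

*Proof.* Otherwise there are $c>0$, $\varepsilon_k\to0$, $\varepsilon_k$-approximations $\mathcal G^k$ and points $y^k\in Y_N$ with $\operatorname{dist}(y^k,\mathcal G^k)\ge2c$. Passing to a subsequence, we may assume $\|y^k-y^1\|\le c$ for all $k$. Choose $q^k\in\mathcal G^k$ with $q^k<y^1+\varepsilon_ke$. Then $\|q^k-y^1\|\ge c$, so a cluster point of $(q^k)$ lies in $Y$ and dominates $y^1$, a contradiction. □

Our requirement on the output in the image space is the following.

**Assumption 1.** *The set $\mathcal F\subseteq Y$ is finite, $E$ is a finite union of nonempty boxes $[\ell b,ub]$ with $Y_N\cup\mathcal F\subseteq E$, and for each $z\in E$ some $q\in\mathcal F$ satisfies $q<z+\varepsilon e$.*

We then call $(E,\mathcal F)$ an *$\varepsilon$-pair* for $Y$. By external stability, $\mathcal F$ is an $\varepsilon$-approximation.

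The methods of [6] generate such pairs; see also [14] for the relation between width and $\varepsilon$-approximation. In [6], the set $E=(LB+\mathbb R^m_+)\cap(UB-\mathbb R^m_+)$ contains $Y_N\cup\mathcal F$, and its width $w$ is the largest $t$ with $y,y+te\in E$ for some $y$. Moreover, there are a box $Z=[\underline z,\overline z]$ and a point $\omega<\overline z$ with

$$LB\subseteq[\underline z,\omega],\qquad \operatorname{int}Z\setminus(\mathcal F+\mathbb R^m_+)\subseteq UB-\mathbb R^m_+.$$

Let $w<t<\varepsilon$ and $\omega+\varepsilon e<\overline z$. For $z\in E$ choose $\ell b\in LB$ with $\ell b\le z$. Then $\ell b\in E$, so $\ell b+te\in\operatorname{int}Z\setminus E$. Hence some $q\in\mathcal F$ satisfies $q\le\ell b+te<z+\varepsilon e$.

In the decision space we work with finite sets $\mathcal F^k\subseteq Y$ and finite lists $\mathcal L^k$ of subboxes $X'\subseteq X$, each carrying a vector $\ell b(X')\in\mathbb R^m$.

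**Assumption 2.** *There are numbers $\varepsilon_k\to0$, which need not be known, such that for all sufficiently large $k$:*

*a) The boxes in $\mathcal L^k$ cover $X_E$, and $\ell b(X')\le f(x)$ for all $X'\in\mathcal L^k$ and $x\in M\cap X'$.*

*b) For all $X'\in\mathcal L^k$ and $x\in X'$, the numbers $\operatorname{diam}X'$, $\operatorname{dist}(x,M)$ and $\|f(x)-\ell b(X')\|$ are at most $\varepsilon_k$.*

*c) The set $\mathcal F^k$ is an $\varepsilon_k$-approximation.*

Parts a) and b) can be arranged whenever uniformly convergent interval enclosures of $f$ and $g$ are available. One subdivides the remaining boxes and discards those recognized as infeasible. Part c) follows from Assumption 1 with tolerances tending to zero.

Finally, for a compact metric space $S$, let $\mathcal K(S)$ be the compact space of its nonempty compact subsets with the metric $d_H$. Its Borel $\sigma$-algebra is generated by the sets $\{T\mid T\cap U\ne\emptyset\}$ with $U$ open. We use two classical results.

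**Theorem 2.2.**

*a) (Hurewicz; see [9, Sections 27.B and 33.B].) If $Q$ is a countable dense subset of the Cantor set $\Delta$, then $\{T\in\mathcal K(\Delta)\mid T\subseteq Q\}$ is not a Borel set.*

*b) (Arsenin and Kunugui; [9, Th. 18.18].) Let $\mathcal P$ and $S$ be Polish spaces. If $A\subseteq\mathcal P\times S$ is Borel and all sections $\{x\mid(p,x)\in A\}$ are $\sigma$-compact, then the projection of $A$ to $\mathcal P$ is Borel.*

## 3. Postprocessing steps and their limit sets

### 3.1. A box truncation for any number of objectives

Let $(E,\mathcal F)$ be an $\varepsilon$-pair. For $q\in\mathcal F$ put $E(q)=\{z\in E\mid z\le q\}$, and let $a(q)$ be the ideal point of this set. Thus $a(q)$ is the componentwise minimum of the lower corners $\ell b\le q$ of the boxes of $E$, and $q\in E(q)\subseteq[a(q),q]$.

For $\delta\ge0$ we define the truncated enclosure

$$E_\delta=E\cap\bigcup_{q\in\mathcal F}[\,q-\delta e,\ a(q)+\delta e\,].$$

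It is again a finite union of boxes. Let $\hat\delta$ be the smallest $\delta$ with $\mathcal F\subseteq E_\delta+\mathbb R^m_+$. Comparing lower and upper corners gives

$$\hat\delta=\max_{p\in\mathcal F}\ \min_{\substack{q\in\mathcal F,\ [\ell b,ub]\\ \ell b\le p}}\ \max_j\ \max\Big\{\ell b_j-a_j(q),\ q_j-ub_j,\ q_j-p_j,\ \tfrac12\big(q_j-a_j(q)\big)\Big\},$$

where $[\ell b,ub]$ runs through the boxes of $E$. No auxiliary optimization problem is needed. Choosing the smallest object that still explains the data is in the spirit of the neighborhood procedures in [3].

**Theorem 3.1.** *Under Assumption 1 put $\delta^*=\mu(2\varepsilon)+\varepsilon$. Then the following hold.*

*a) Every point of $E_\delta$ has distance at most $\delta$ from $Y_N$.*

*b) For $\delta\ge(2K+1)\varepsilon$, the set $E_\delta$ contains all nondominated points with trade-off bound $K$.*

*c) We have $\hat\delta\le\delta^*$, and $d_H(E_\delta,Y_N)\le\max\{\delta,\delta^*\}$ for all $\delta\ge\hat\delta$.*

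*d) The set $\hat{\mathcal F}=\{q\in\mathcal F\mid\|q-a(q)\|\le2\hat\delta\}$ satisfies $d_H(\hat{\mathcal F},Y_N)\le2\delta^*$.*

*In particular, $E_{\hat\delta}$ and $\hat{\mathcal F}$ converge to $\operatorname{cl}Y_N$ for $\varepsilon\searrow0$.*

*Proof.* a) By external stability, each $E(q)$ contains some $y\in Y_N$. If $q-\delta e\le z\le a(q)+\delta e$, then $a(q)\le y\le q$ gives $\|z-y\|\le\delta$.

b) Let $\bar y$ have trade-off bound $K$, and choose $q\in\mathcal F$ with $q<\bar y+\varepsilon e$. For $z\in E(q)$ there is $p\in\mathcal F$ with $p<z+\varepsilon e<\bar y+2\varepsilon e$. By (1),

$$z>p-\varepsilon e\ge\bar y-(2K+1)\varepsilon e.$$

Hence $q-\delta e\le\bar y\le a(q)+\delta e$. Since $\bar y\in E$, we obtain $\bar y\in E_\delta$.

c) We first prove:

$$\text{for each }y\in Y_N\text{ there is }q\in\mathcal F\text{ with }\|z-y\|\le\delta^*\text{ for all }z\in E(q).\tag{2}$$

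Let $r>\mu(2\varepsilon)$. The set $\{y'\in Y\mid\|y'-y\|\ge r\}$ is not a $2\varepsilon$-approximation. So there is $\tilde y\in Y$ such that all $y'\in Y$ with $y'<\tilde y+2\varepsilon e$ satisfy $\|y'-y\|<r$.

Choose $q\in\mathcal F$ with $q<\tilde y+\varepsilon e$. For $z\in E(q)$ there is $p\in\mathcal F$ with $p-\varepsilon e<z\le q$. Both $p$ and $q$ are strictly below $\tilde y+2\varepsilon e$, so $\|z-y\|<r+\varepsilon$. As $\mathcal F$ is finite, letting $r$ decrease to $\mu(2\varepsilon)$ proves (2).

By (2) we have $Y_N\subseteq E_{\delta^*}$, and external stability yields $\hat\delta\le\delta^*$. For $\delta\ge\hat\delta$ the set $E_\delta$ meets every $E(q)$. Therefore (2) gives $\operatorname{ex}(Y_N,E_\delta)\le\delta^*$, and a) bounds the other excess.

d) Each $q\in\hat{\mathcal F}$ is within $2\hat\delta$ of a nondominated point in $E(q)$. Conversely, each $z\in E_{\hat\delta}$ lies in a nonempty box $[q-\hat\delta e,a(q)+\hat\delta e]$. Then $q\in\hat{\mathcal F}$ and $\|z-q\|\le\hat\delta$. Now apply c).

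The final assertion follows from Lemma 2.1. □

Part b) provides, for every $m$, the type of guarantee that [6, Prop. 4.1] gives for $m=2$. If all nondominated points share a trade-off bound $K\ge1$, then (1) implies $\mu(\varepsilon)\le K\varepsilon$. The convergence is then linear, whatever the shape of the dominated part of $Y$.

The function $\mu$ is also a lower bound. A *certified rule* assigns to $(E,\mathcal F,\varepsilon)$ a nonempty set $S$ and a number $\delta$ such that $\operatorname{ex}(S,Y'_N)\le\delta$ for every compact $Y'$ for which $(E,\mathcal F)$ is an $\varepsilon$-pair. By Theorem 3.1, $(E_{\hat\delta},\hat\delta)$ is such a rule, and it satisfies $\delta+\operatorname{ex}(Y_N,S)\le2(\mu(2\varepsilon)+\varepsilon)$.

**Proposition 3.2.** *For every certified rule, every nonempty compact $Y$ and every $\varepsilon>0$, the supremum of $\delta+\operatorname{ex}(Y_N,S)$ over all $\varepsilon$-pairs for $Y$ is at least $\mu(\varepsilon)$.*

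*Proof.* Let $\mathcal G$ be an $\varepsilon$-approximation. By compactness of $Y$, it contains a finite $t$-approximation $\mathcal F$ for some $t\in(0,\varepsilon)$. With an upper bound $\overline z$ of $Y$, put $E=\bigcup_{q\in\mathcal F}[q-te,\overline z]$.

Then $(E,\mathcal F)$ is an $\varepsilon$-pair both for $Y$ and for $Y'=\mathcal F$. Hence $\operatorname{ex}(S,\mathcal F)\le\delta$, and

$$\operatorname{ex}(Y_N,\mathcal G)\le\operatorname{ex}(Y_N,\mathcal F)\le\operatorname{ex}(Y_N,S)+\delta.\qquad\square$$

The truncation may remove nondominated points with large trade-offs, and some loss of this kind is necessary. If $x$ is weakly efficient, then $f(x)$ is nondominated for the objective $f+\eta\|\cdot-x\|_2^2\,e$ with any $\eta>0$. So an enclosure that stays valid under all small perturbations of $f$ contains every weakly nondominated point.

### 3.2. A complete set of efficient points as limit set

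Convergence in the image space does not carry over to preimages. Since $Y_N$ need not be closed, points far from $X_E$ can have values arbitrarily close to $Y_N$. A selection among nearly equivalent boxes is therefore needed.

Call $S\subseteq M$ *complete* if $Y_N\subseteq f(S)$, cf. [4]. Call a sublist of $\mathcal L^k$ *sufficient* if, for each $q\in\mathcal F^k$, it contains a box $X'$ with $\ell b(X')\le q$.

Fix an enumeration $U_1,U_2,\dots$ of the open boxes in $\mathbb R^n$ with rational vertices. For $J\subseteq\mathbb N$ put

$$M_J=M\setminus\bigcup_{i\in J}U_i,\qquad\mathcal L^k_J=\{X'\in\mathcal L^k\mid X'\not\subseteq U_i\text{ for all }i\in J\}.$$

**Pruning step at stage $k$.** Start with $J=\emptyset$. For $i=1,\dots,k$, add $i$ to $J$ if $\mathcal L^k_{J\cup\{i\}}$ is sufficient. With the resulting set $J^k$, return the union $X^k$ of the boxes in $\mathcal L^k_{J^k}$.

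The pruning starts afresh at each stage and always uses the same order. It is a finite version of the construction in Brouwer's reduction theorem [15]. Deciding a fixed sequence of conditions one after another, each correctly in the limit, is familiar from the low basis theorem [8].

**Theorem 3.3.** *Under Assumption 2, the sets $X^k$ converge in the Hausdorff metric to a compact complete set $X^*\subseteq M$, and every complete subset of $X^*$ is dense in $X^*$. Consequently:*

*a) $X^*$ is the closure of a set consisting of exactly one feasible preimage of each nondominated point.*

*b) $X^*\subseteq\operatorname{cl}X_E$, and $f(X^k)$ converges to $f(X^*)=\operatorname{cl}Y_N$.*

*c) If $f$ is injective on $X_E$, then $X^*=\operatorname{cl}X_E$.*

*Proof.* **Step 1: The limit set.** Run the pruning rule for all $i\in\mathbb N$, with the test "$M_{J\cup\{i\}}$ is complete" in place of sufficiency. Let $J^*$ be the resulting set, and put $J_i=J^*\cap\{1,\dots,i\}$ and $X^*=M_{J^*}$.

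For $y\in Y_N$, the compact sets $M_{J_i}\cap f^{-1}(y)$ are nonempty and decreasing in $i$. Hence $X^*$ is complete.

Let $S\subseteq X^*$ be complete and let $U_i$ meet $X^*$. Then $i\notin J^*$, so $M_{J_{i-1}}\setminus U_i$ is not complete and cannot contain $S$. Thus $S$ meets $U_i$. This shows that $S$ is dense in $X^*$.

**Step 2: For fixed finite $J$, all cluster points of sequences $x^k\in X'_k\in\mathcal L^k_J$ lie in $M_J$.** By Assumption 2b), such a cluster point lies in $M$. If it belonged to $U_i$ with $i\in J$, then infinitely many boxes $X'_k$ would be contained in $U_i$, because their diameters tend to zero. This contradicts $X'_k\in\mathcal L^k_J$. The argument also applies to sequences defined only for infinitely many $k$.

**Step 3: For fixed finite $J$ and all large $k$, the list $\mathcal L^k_J$ is sufficient if and only if $M_J$ is complete.** Let $M_J$ be complete and $q\in\mathcal F^k$. By external stability there is $x\in M_J\cap X_E$ with $f(x)\le q$. Some $X'\in\mathcal L^k$ contains $x$. This box belongs to $\mathcal L^k_J$ and satisfies $\ell b(X')\le q$.

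Conversely, let $\mathcal L^k_J$ be sufficient for infinitely many $k$, and let $y\in Y_N$. For all large such $k$ there is $X'_k\in\mathcal L^k_J$ with $\ell b(X'_k)<y+\varepsilon_ke$. Any $x^k\in X'_k$ satisfies $f(x^k)\le y+2\varepsilon_ke$. By Step 2, a cluster point $x$ lies in $M_J$. It satisfies $f(x)\le y$ and hence $f(x)=y$. So $M_J$ is complete.

**Step 4: Convergence.** Step 3 and induction on $i$ show that, for each fixed $i$,

$$J^k\cap\{1,\dots,i\}=J_i\quad\text{for all large }k.$$

By Step 2, every cluster point of a sequence $x^k\in X^k$ therefore lies in $\bigcap_iM_{J_i}=X^*$.

For large $k$ the list $\mathcal L^k$ is sufficient, and hence so is the final list $\mathcal L^k_{J^k}$. Let $U_i$ meet $X^*$. For large $k$ the list $\mathcal L^k_{J_{i-1}\cup\{i\}}$ is not sufficient, while the final list is a sufficient sublist of $\mathcal L^k_{J_{i-1}}$. Thus the final list contains a box inside $U_i$.

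It follows that $\operatorname{dist}(x,X^k)\to0$ for all $x\in X^*$. By compactness of $X$, the two conclusions give $d_H(X^k,X^*)\to0$.

**Step 5: The consequences.** Choosing one preimage in $X^*$ of each $y\in Y_N$ gives a complete set, which is dense in $X^*$ by Step 1. This proves a). Parts b) and c) follow from a) and the uniform continuity of $f$. □

### 3.3. The role of lower bounds

Theorem 3.3 needs valid lower bounds only for large $k$. This yields a method that uses function values alone.

**Corollary 3.4.** *There is a single method using only values of $f$ whose outputs satisfy the conclusions of Theorem 3.3 whenever $M=X$ and $f$ is Hölder continuous. Neither the Hölder exponent nor the constant has to be known.*

*Proof.* Let $\mathcal L^k$ consist of the $2^{kn}$ boxes obtained by bisecting all edges $k$ times. Let $\mathcal F^k$ consist of the values at their midpoints, and put $\ell b(X')=f(\operatorname{mid}X')-e/k$. Since $c\,2^{-\alpha k}\le1/k$ eventually for all $c,\alpha>0$, Assumption 2 holds with $\varepsilon_k=2/k$. □

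For $m=1$, dense sampling finds the optimal value of every continuous function. For $m=2$ the corresponding statement fails. The proof is an adversary argument of the kind used in [13].

**Proposition 3.5.** *No deterministic method that uses finitely many values of $f$ per output, and no other information, converges to $\operatorname{cl}Y_N$ for all continuous $f:[0,1]\to\mathbb R^2$.*

*Proof.* Let $f(x)=(x,h(x))$, initially with $h(x)=\min\{1,2-2x\}$. Whenever an output contains a point with $y_1>3/4$, we modify $h$ as follows. Let $c>0$ be its current minimum on $[0,1/2]$. Choose an unsampled $x\in(0,1/2)$ with $h(x)\le2c$. Subtract a hat function centered at $x$ that vanishes at all sampled points and on $[1/2,1]$, with its height chosen so that the minimum on $[0,1/2]$ becomes $c/2$.

This height is at most $3c/2$. Hence the functions converge uniformly to a continuous $h\ge0$ that agrees with all answers given.

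If there are finitely many modifications, then $(1,0)\in Y_N$, but the outputs eventually lie in $\{y_1\le3/4\}$. Otherwise $h$ has a zero in $[0,1/2]$, so $Y_N\subseteq\{y_1\le1/2\}$, but infinitely many outputs meet $\{y_1>3/4\}$. □

## 4. The efficient set as a limit set

The set $X^*$ may omit efficient points that share their value with another point. We now show that this cannot be repaired. Throughout this section $M=X$, and we write

$$\Phi(f)=\operatorname{cl}X_E(f),\qquad v(f)=\sup\{x_1\mid x\in X_E(f)\}.$$

### 4.1. Two families of test problems

Let $\Delta\subseteq[0,1]$ be the middle-third Cantor set. Its construction uses $2^l$ closed *basic intervals* of length $3^{-l}$ at level $l\ge0$. Their left endpoints form a countable dense subset $Q=\{\tau_1,\tau_2,\dots\}$ of $\Delta$, listed without repetition.

For a basic interval $D$, let $D^+$ be the concentric open interval of twice the length. Disjoint basic intervals have disjoint enlargements, so $D^+\cap\Delta=D\cap\Delta$.

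On $[-1,3]$ choose nonnegative $C^\infty$ functions $h_0$ and $\beta_D$ such that $h_0$ vanishes exactly on $\Delta$ and $\beta_D$ is positive exactly on $D^+$. Scale them so that $\|h_0\|_{C^2}\le1/8$ and $\|\beta_D\|_{C^{l+2}}\le4^{-l-2}$ for $D$ of level $l$. Here $\|\cdot\|_{C^r}$ is the largest supremum norm of a derivative of order at most $r$.

For $T\in\mathcal K(\Delta)$, let $\mathcal D(T)$ consist of the maximal basic intervals that miss $T$, and put

$$h_T=h_0+\sum_{D\in\mathcal D(T)}\beta_D.$$

These functions have three properties.

- $h_T$ is a nonnegative $C^\infty$ function with zero set $T$, and $\|h_T\|_{C^2}\le1/4$.
- The map $T\mapsto h_T$ is continuous in every $C^r$ norm. Indeed, each condition $D\in\mathcal D(T)$ is locally constant in $T$, and the series converges in $C^r$ uniformly in $T$.
- At a fixed point $t$, all derivatives of $h_T$ agree with those of $h_0$ or of one function $h_0+\beta_D$. So, as $T$ varies, they take only countably many values.

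We also use the convex $C^\infty$ function $\rho$ with $\rho(x)=0$ for $x\le0$ and $\rho(x)=\int_0^x\exp(-1/\xi)\,d\xi$ for $x>0$. It is strictly increasing on $[0,\infty)$ and satisfies $\rho(1)<1$.

Both families $(f_T)$ below will satisfy

$$v(f_T)=0\ \text{ if }T\subseteq Q,\qquad v(f_T)\ge1\ \text{ otherwise}.\tag{3}$$

For the first family, let $\varphi$ be a nonincreasing $C^\infty$ function whose derivative is negative exactly on the open left halves of the bounded gaps of $\Delta$. On $X=[-2,2]$ define

$$f_T(x)=\big(t,\ \varphi(t)+\rho(x)h_T(t)\big),\qquad t=x^2-1.\tag{4}$$

**Lemma 4.1.** *The problems (4) satisfy (3), and their nondominated set does not depend on $T$.*

*Proof.* The point $f_T(-|x|)=(t,\varphi(t))$ is independent of $T$ and satisfies $f_T(-|x|)\le f_T(x)$. This proves the second assertion. It also shows that $x>0$ is efficient if and only if $t\in T$ and $\varphi(t')>\varphi(t)$ for all $t'\in[-1,t)$.

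Each $t\in Q$ is zero or the right endpoint of a gap, so $\varphi$ is constant on a left neighborhood of $t$. If $t\in\Delta\setminus Q$, then every left neighborhood of $t$ contains a gap, and the strict inequalities hold.

The positive efficient points are therefore the numbers $\sqrt{1+t}$ with $t\in T\setminus Q$. Finally, $x=0$ is efficient as the unique minimal point of the first objective. □

The second family is convex. It repeats, at every point of $Q$, the failure of closedness that convex problems can show for three objectives [1]. Put $p_j(t)=c_j\prod_{i<j}(t-\tau_i)$, with $c_j>0$ so small that $\|p_j\|_{C^{j+1}}\le4^{-j}$. For $x=(s,t,u)\in X=[0,1]^3$ define

$$f_T(x)=\big(t,\ -u,\ (t-1)^2+P_T(x)\big),\tag{5}$$

where

$$P_T(x)=\big(h_T(t)\,s\big)^2+\sum_{j\ge1}\Big(p_j(t)\,\rho\big(u-\tfrac{1-s}{j}\big)\Big)^2.$$

**Lemma 4.2.** *The objectives in (5) are convex and of class $C^\infty$. The problems satisfy (3), and their nondominated set does not depend on $T$.*

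*Proof.* **Step 1: Smoothness and convexity.** The derivatives of $\rho(u-(1-s)/j)$ of each fixed order are bounded uniformly in $j$. So the series converges in every $C^r$ norm.

Each term of $P_T$ has the form $h^2r^2$, where $h$ depends only on $t$, and $r$ is convex with $0\le r\le1$. Denote derivatives in a direction $d=(d_s,d_t,d_u)$ by dots. The second derivative of such a term equals

$$2(h\dot r+2\dot hr)^2-6\dot h^2r^2+2h\ddot hr^2+2h^2r\ddot r\ \ge\ -8\|h\|_{C^2}^2\,d_t^2.$$

The squared norms add up to at most $1/16+1/15<1/4$. The second derivative $2d_t^2$ of $(t-1)^2$ therefore makes the third objective convex.

**Step 2: Efficient points with $s>0$ have $t\in T\setminus Q$.** Replacing $s>0$ by zero increases no term of $P_T$ and strictly decreases every positive term. Since $f_T(0,t,u)$ is independent of $T$, so is the nondominated set. Moreover, an efficient point with $s>0$ must satisfy $P_T=0$, and hence $t\in T$.

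Suppose $t=\tau_i$. Then $p_j(t)\ne0$ exactly for $j\le i$, so $P_T=0$ implies $u\le(1-s)/i<1/i$. But $P_T(0,t,1/i)=0$, so $(0,t,1/i)$ dominates $(s,t,u)$, a contradiction.

**Step 3: For $t\in T\setminus Q$, the point $(1,t,0)$ is efficient.** Its value is $(t,0,(t-1)^2)$. Let $f_T(s',t',u')$ be at most this vector. The first and third components give $t'=t$ and $P_T(s',t,u')=0$. As all $p_j(t)$ are nonzero, we get $u'\le1/j$ for all $j$. Thus $u'=0$, and the two values coincide. □

### 4.2. The dimensions in which the efficient set is measurable

**Theorem 4.3.** *Let $M=X\subseteq\mathbb R^n$, and equip $C(X,\mathbb R^m)$ with the supremum norm.*

*a) The map $\Phi:C(X,\mathbb R^m)\to\mathcal K(X)$ is Borel measurable if and only if $m=1$.*

*b) Its restriction to maps with convex components is Borel measurable if and only if $\min\{m,n\}\le2$.*

*In the negative cases, measurability already fails on a compact family of $C^\infty$ problems with a common nondominated set.*

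*Proof.* **Step 1: The negative cases.** In (4) and (5), the map $T\mapsto f_T$ is continuous on the compact space $\mathcal K(\Delta)$. If $\Phi$ were Borel on either family, then $T\mapsto v(f_T)$ would be Borel. By (3), this contradicts Theorem 2.2a). Appending zero objectives and unused variables, and rescaling the box, gives all other negative cases.

**Step 2: A sufficient condition.** Let $\mathcal P$ be $C(X,\mathbb R^m)$ or its closed subset of maps with convex components. Put

$$R(f)=\{x\in X_E(f)\mid f(x')=f(x)\text{ for some }x'\in X\setminus\{x\}\}.$$

We claim that $\Phi$ is Borel on $\mathcal P$ if $R(f)$ is $\sigma$-compact for all $f\in\mathcal P$.

Let $X^*(f)$ be the set constructed in Step 1 of the proof of Theorem 3.3. It satisfies $X_E(f)\setminus R(f)\subseteq X^*(f)\subseteq\Phi(f)$. So $U_i$ meets $\Phi(f)$ if and only if it meets $X^*(f)$ or $R(f)$.

The box $U_i$ meets $X^*(f)$ exactly if $i\notin J^*$. This is a finite Boolean combination of conditions "$M_J$ is complete". Each of them is equivalent to $f(X)\subseteq f(M_J)+\mathbb R^m_+$, which is a closed condition on $f$.

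By compactness of $X$, the conditions "$x$ is not efficient" and "$f(x')=f(x)$ for some $x'\ne x$" define $F_\sigma$ sets of pairs $(f,x)$. Hence $\{(f,x)\mid x\in R(f)\cap U_i\}$ is Borel with $\sigma$-compact sections. Theorem 2.2b) proves the claim.

**Step 3: One objective, or two convex objectives.** It suffices to show that $Y_N$ is closed. Then $X_E$ is compact, and $R(f)$ is its intersection with an $F_\sigma$ set. The case $m=1$ is clear.

In the convex case with $m=2$, let $y^k\in Y_N$ converge to $y$, and suppose that $y'\in Y$ dominates $y$, say with $y'_2<y_2$. For large $k$ we have $y^k_2>y'_2$ and hence $y^k_1<y'_1$. A convex combination of $y'$ and $y^k$ close to $y'$ is then strictly below $y$. By convexity, so is some point of $Y$. That point dominates $y^l$ for large $l$, a contradiction.

**Step 4: Convex objectives with $n\le2$.** Let $\Sigma$ be the union of all nondegenerate closed segments in $X$ on which $f$ is constant. Restricting to lengths at least $1/k$ shows that $\Sigma$ is $\sigma$-compact. Convexity gives $R(f)=X_E\cap\Sigma$.

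Put $I(x)=\{i\mid f_i(x)=\min_Xf_i\}$ and $X_I=\{x\in X\mid I\subseteq I(x)\}$. For $I\ne\{1,\dots,m\}$ let

$$W_I=\{x\in X_I\mid\text{no }z\in X_I\text{ satisfies }f_j(z)<f_j(x)\text{ for all }j\notin I\},$$

and for the full index set let $W_I=X_I$. The sets $W_I$ are compact, and the sets $\{x\mid I(x)=I\}$ are $\sigma$-compact. It therefore suffices to show that $x\in\Sigma$ is efficient if and only if $x\in W_{I(x)}$.

Necessity is clear. Conversely, let $x'$ dominate $x$, so that $I(x)$ is not the full index set. Let $f$ be constant on a nondegenerate segment $S\ni x$. By convexity, each $f_j$ attains on $S$ its minimum along the line through $S$ within $X$. So $x'$ is not on this line.

Hence $n=2$, and $S$ and $x'$ span a triangle on which $f\le f(x)$. Let $z$ be an interior point of this triangle. If $f_j(z)=f_j(x)$, then the convex function $f_j$ is constant on the triangle. In that case $z$ is a local, and thus global, minimal point of $f_j$, so $j\in I(x)$. Therefore $z\in X_{I(x)}$ and $f_j(z)<f_j(x)$ for all $j\notin I(x)$. This means $x\notin W_{I(x)}$. □

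### 4.3. Nested limits

One might hope to reach the efficient set by driving several parameters to zero one after another, for example an accuracy, a penalty parameter and a regularization parameter. Following the towers of algorithms in [7], we let a *procedure with $r$ limits* produce nonempty compact sets $\Gamma_{k_1,\dots,k_r}(f)\subseteq\mathbb R^n$. Its result, if it exists, is

$$\lim_{k_r\to\infty}\cdots\lim_{k_1\to\infty}\Gamma_{k_1,\dots,k_r}(f).$$

We allow two types of procedures.

1. The procedure is deterministic, and each output is an arbitrary function of finitely many values and derivatives of $f$ at adaptively chosen points.
2. Each output is a jointly measurable function of $f$ and a random seed, where $f$ ranges over the $C^\infty$ maps with their Borel $\sigma$-algebra.

The second type includes programs with exact real arithmetic and access to any Borel measurable oracle, such as exact global optimal values of continuous scalarizations.

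**Corollary 4.4.** *Fix either family (4) or (5), and a procedure of either type with any finite number of limits. For some $T$, with probability at least $1/2$, the result does not exist or has Hausdorff distance at least $1/2$ from $X_E(f_T)$. The same holds for real-valued procedures and the absolute error in $v(f_T)$.*

*Proof.* For the first type, the answer to each fixed query is continuous in $T$ and takes countably many values. So only countably many sequences of queries and answers can lead to an output, and each occurs on a closed set of parameters $T$. Every output is thus Borel in $T$. For the second type, joint measurability in $T$ and the seed holds by assumption.

Let $\gamma$ be the iterated upper limit of $\max\{x_1\mid x\in\Gamma_{k_1,\dots,k_r}(f_T)\}$, or of the real-valued outputs. It is jointly measurable. If the assertion failed, then $|\gamma-v(f_T)|<1/2$ would hold with probability greater than $1/2$ for every $T$. By (3),

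$$T\subseteq Q\quad\Longleftrightarrow\quad\mathbb P(\gamma<1/2)>1/2.$$

By Fubini's theorem, the right-hand side defines a Borel set of parameters $T$. This contradicts Theorem 2.2a). □

The proof is unchanged if zero objectives or unused variables are appended. The procedure may also be designed for the particular family, so it may know the nondominated set and bounds on all derivatives in advance.

## 5. Extension to mixed-integer problems and other ordering cones

Sections 3.1 and 3.2 use no property of $M$ other than compactness. Theorems 3.1 and 3.3 therefore hold when some variables are required to be integers. To arrange Assumption 2b), one also discards the subboxes containing no point that satisfies the integrality conditions.

The proof of Theorem 3.3 uses only closedness and transitivity of the order, together with external stability. It thus applies to every closed convex pointed ordering cone with nonempty interior. Assumption 2 is then read with respect to that cone, and $e$ is replaced by an interior point of the cone that is an upper bound of the unit ball.

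## 6. Final remarks

Given convergent bounds, the nondominated set and a complete set of efficient points are Hausdorff limits of explicit postprocessing steps. In particular, the infimum of any continuous function over $Y_N$ can be approximated, and so can the nadir point. By Corollary 4.4, the corresponding statement over $X_E$ fails even for a linear function and smooth convex objectives.

Theorem 3.3 provides no rate of convergence, and its limit may depend on the enumeration of the test boxes. We have not tested the postprocessing steps numerically. The counterexamples rely on distinct efficient points with equal values and on functions that are not analytic, so they say nothing about polynomial or analytic data.
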